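\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\distr}{\stackrel{\mathcal D}{\longrightarrow}}

\title{The critical dimension for least squares inference in spatial autoregressive models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian unilateral autoregression of order $m$ on the $d$-dimensional lattice is studied with no restriction on its coefficients. We prove that the usual $t$ and Wald statistics have their normal and chi-squared limits uniformly over all stable, unstable and explosive parameters if and only if $d\ge\max\{2,2m-1\}$. For an arbitrary set of lags and a fixed parameter, these limits can fail only at a unit root whose associated hyperbolic equation has a locally square integrable fundamental solution. For non-explosive parameters the positive results need only bounded fourth moments.

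\medskip\noindent
{\bf Key words:} Spatial unilateral autoregression, unit roots, explosive models, uniform inference, critical dimension.
\end{abstract}

\section{Introduction}\label{sec1}

Unilateral autoregressions are among the basic models for data recorded on a lattice. Their stationary theory goes back to \citet{whittle} and \citet{tj}; see also \citet{br}. On the line these models have a well known defect. With Gaussian innovations the Studentized least squares estimator (LSE) is asymptotically normal in the stable case and in the explosive case \citep{anderson}, but not at a unit root \citep{df,cw}. Confidence sets that are valid uniformly in the parameter therefore need special constructions \citep{mik}.

In the plane, normal limits have repeatedly been found at unit roots. \citet{bhat} obtained them for Gauss--Newton estimators in the doubly geometric model. For the model with two nearest neighbour lags, \citet{paul} found the growth of the variances, \citet{bpz} proved the asymptotic normality of the LSE, and \citet{bps} derived a normal limit for the estimated stability parameter.

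The closest earlier work is that of \citet{bp} on the model
\begin{equation}\label{bpmodel}
X_{k,\ell}=\alpha X_{k-1,\ell}+\beta X_{k,\ell-1}+\gamma X_{k-1,\ell-1}+\varepsilon_{k,\ell},
\end{equation}
whose stability region is the tetrahedron spanned by
\[
\mathcal V:=\{(1,1,-1),\,(1,-1,1),\,(-1,1,1),\,(-1,-1,-1)\}.
\]
They obtained singular normal limits on part of the faces, on four of the six edges and at the vertices. At the vertices, however, their normalized information matrix has a random limit, as at a unit root of a time series. This raises the question of which unit roots can upset standard inference, and of whether a large dimension removes them all. We study this question for models of any order in any dimension.

For $k\in\Z^d$ put $|k|:=\sum_i|k_i|$. Let $\Lambda\subset\Z_+^d\setminus\{0\}$ be a set of $r$ lags and let $m:=\max_{j\in\Lambda}|j|$. The \emph{full model of order $m$} has the lag set $\Lambda_m:=\{j\in\Z_+^d:1\le|j|\le m\}$. For $\theta\in\R^\Lambda$ consider
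\begin{equation}\label{model}
\begin{cases}
X_k=\sum_{j\in\Lambda}\theta_jX_{k-j}+\varepsilon_k,& k\in\Z_+^d,\\
X_k=0,& k\in\Z^d\setminus\Z_+^d,
\end{cases}
\qquad\quad p_\theta(z):=1-\sum_{j\in\Lambda}\theta_jz^j,
\end{equation}
where the $\varepsilon_k$ are independent with mean $0$ and variance $1$. Write $\D$ for the open unit disc and $\T$ for the unit circle. We call $\theta$ \emph{explosive} if $p_\theta$ has a zero in $\D^d$.

With $R_n:=\{0,\dots,n-1\}^d$ and $\mathbf X_k:=(X_{k-j})_{j\in\Lambda}$, the LSE based on $\{X_k:k\in R_n\}$ satisfies
\[
\widehat\theta_n-\theta=B_n^{-1}A_n,\qquad A_n:=\sum_{k\in R_n}\varepsilon_k\mathbf X_k,\qquad B_n:=\sum_{k\in R_n}\mathbf X_k\mathbf X_k^\top .
\]
For an $\ell\times r$ matrix $H$ of rank $\ell$ let
\[
Z_n(H):=\mathsf L\big(HB_n^{-1}H^\top\big)^{-1}H(\widehat\theta_n-\theta),\qquad
W_n:=(\widehat\theta_n-\theta)^\top B_n(\widehat\theta_n-\theta),
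\]
where $\mathsf L(\cdot)$ is the lower triangular Cholesky factor. These statistics may be defined arbitrarily when $B_n$ is singular. For $\ell=1$, $Z_n(H)$ is the $t$-ratio of a linear contrast. In general $\|Z_n(H)\|^2$ is the Wald statistic of a linear hypothesis, and $W_n=\|Z_n(I_r)\|^2$.

We say that the LSE is \emph{standard on} $\Theta\subset\R^\Lambda$ if
\[
Z_n(H_n)\distr\mathcal N(0,I_\ell)\qquad\text{under }\PP_{\theta_n}
\]
for every $\ell$, every sequence $\theta_n\in\Theta$ and every sequence $H_n$ of $\ell\times r$ matrices of rank $\ell$. Equivalently, the distribution functions converge uniformly in $\theta\in\Theta$ and in $H$.

\begin{Thm}\label{main}
Let the innovations be Gaussian and let $\Lambda=\Lambda_m$. The following are equivalent.
\begin{itemize}
\item[(i)] The LSE is standard on the whole of $\R^\Lambda$.
\item[(ii)] $\displaystyle\lim_{n\to\infty}\ \sup_{\theta\in\R^\Lambda}\ \sup_{x}\big|\PP_\theta(W_n\le x)-\PP(\chi^2_r\le x)\big|=0$.
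\item[(iii)] $d\ge\max\{2,2m-1\}$.
\end{itemize}
\end{Thm}

Thus ordinary confidence intervals and ellipsoids are uniformly valid for first order models when $d\ge2$, for second order models when $d\ge3$ and for third order models when $d\ge5$, and in no smaller dimension.

To describe the exceptional parameters, let $\one:=(1,\dots,1)$ and multiply vectors coordinatewise. Let $p_\theta^\circ$ be the product, with multiplicities, of those irreducible factors of $p_\theta$ over $\CC$ that have no zero in $\D^d$. For $\zeta\in\T^d$ let $P_\zeta(s)$ be the nonzero homogeneous part of lowest degree of $p_\theta^\circ(\zeta(\one-s))$. By Hurwitz's theorem it has no zero in $\CC_+^d:=\{s:\min_i\re s_i>0\}$. We call $\zeta$ a \emph{vertex root} of $p_\theta$ if
\begin{equation}\label{vertex}
\int_{\R^d}|P_\zeta(\one+\ii\xi)|^{-2}\,\dd\xi<\infty .
\end{equation}
This says that the causal fundamental solution of $P_\zeta(\partial)$ is locally square integrable, so that the equation $P_\zeta(\partial)Y=\text{white noise}$ has a function-valued solution \citep[cf.][]{dalang}. For $d=1$ every unit root is a vertex root. At $(1,1,-1)$ in model \eqref{bpmodel} we have $P_\one(s)=s_1s_2$, and $Y$ is the Wiener sheet.

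\begin{Thm}\label{general}
Let the innovations be Gaussian and let $d$ and $\Lambda$ be arbitrary.
\begin{itemize}
\item[(a)] Both $W_n$ and $n^{d/2}(\widehat\theta_n-\theta)/(1+\|\theta\|)$ are bounded in probability as $n\to\infty$, uniformly in $\theta\in\R^\Lambda$.
\item[(b)] Let $d\ge2$ and let $\Theta$ be compact. If no $p_\theta$, $\theta\in\Theta$, has a zero of multiplicity greater than $(d+1)/2$ on $\T^d$, then the LSE is standard on $\Theta$.
\item[(c)] If $p_\theta$ has no vertex root, then the LSE is standard on $\Theta=\{\theta\}$.
\end{itemize}
\end{Thm}

In particular, (c) applies to every explosive $\theta$ for which $p_\theta$ is irreducible, whatever its zeros on $\T^d$. In explosive models normality of the innovations matters already for $d=1$ \citep{anderson}. For the other parameters it can be dropped.

\begin{Thm}\label{moments}
Assume only that $\sup_k\E\varepsilon_k^4<\infty$. Let $\Theta$ consist of non-explosive parameters. Suppose that $d\ge\max\{2,2m-1\}$, or that $\Theta$ satisfies the assumptions of Theorem~\ref{general}(b) or (c). Then the LSE is standard on $\Theta$, and for all sequences $\theta_n\in\Theta$
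\[
(\E B_n)^{1/2}(\widehat\theta_n-\theta_n)\distr\mathcal N(0,I_r).
\]
\end{Thm}

\begin{Cor}\label{tetra}
In the Gaussian model \eqref{bpmodel}, a point of $\R^3$ has a neighbourhood on which the LSE is standard if and only if it is not in $\mathcal V$. Under bounded fourth moments the LSE is standard on every compact subset of the closed tetrahedron that avoids $\mathcal V$.
\end{Cor}

The corollary includes the parts of the boundary that \citet{bp} left open. We remark that the residual sum of squares equals $\sum_{k\in R_n}\varepsilon_k^2-W_n$, so an unknown innovation variance may be replaced by its usual estimator throughout. We also remark that our negative results concern uniformity: we do not prove that every vertex root changes the pointwise limit.

The proofs do not use asymptotic formulas for the covariances. Given a sequence $\theta_n$, let $C_n$ be any matrices with $C_n(\E B_n)C_n^\top=I_r$ under $\PP_{\theta_n}$, and put
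\[
\bar A_n:=C_nA_n,\qquad \bar B_n:=C_nB_nC_n^\top .
\]

\begin{Pro}\label{Bn}
For Gaussian innovations and any sequence $\theta_n$, the sequence $(\bar A_n,\bar B_n)$ is tight. If $(A,B)$ is any of its limit points in distribution, then $B$ is almost surely positive definite.
\end{Pro}

For a power series $f(z)=\sum_kf_kz^k$ let
\[
\|f\|_n^2:=\sum_{k\in R_n}|f_k|^2\prod_{i=1}^d(n-k_i).
\]
A sequence $f_n$ of power series, indexed by an infinite set of positive integers, is called \emph{resonant} if $\sup_n\|f_n\|_n<\infty$ and
\begin{equation}\label{res}
\limsup_{n\to\infty}\ \max_{\zeta\in\T^d}\Big|\sum_{k\in R_{[\delta n]}}f_{n,k}\zeta^k\Big|>0\qquad\text{for some }0<\delta<1 .
\end{equation}
Let $\mathcal Q$ be the real linear span of $\{z^j:j\in\Lambda\}$. A set $\Theta$ is called resonant if $q_n/p_{\theta_n}$ is resonant for some $q_n\in\mathcal Q$ and $\theta_n\in\Theta$.

\begin{Pro}\label{An}
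If in Proposition~\ref{Bn} the $\theta_n$ lie in a non-resonant set, then the conditional distribution of $A$ given $B$ is $\mathcal N(0,B)$.
\end{Pro}

The main step is the following deterministic result, in which nothing is assumed about the zeros of $p_n$. Following \citet{hor}, for a polynomial $P$ we put $\widetilde P(\xi):=\big(\sum_\alpha|P^{(\alpha)}(\ii\xi)|^2\big)^{1/2}$, $\xi\in\R^d$, where the sum is over all partial derivatives, including $P$ itself.

\begin{Pro}\label{inverse}
Let $p_n,q_n$ be polynomials of degree at most $m$ with $p_n(0)=1$, and let $q_n/p_n$ be resonant. Then along a subsequence there are $\zeta_n\in\T^d$, $a_n>0$ and nonzero polynomials $P,Q$ such that
\begin{equation}\label{scale}
P_n(s):=\frac{p_n(\zeta_n(\one-s/n))}{a_n}\to P(s),\qquad
Q_n(s):=\frac{q_n(\zeta_n(\one-s/n))}{a_n}\to Q(s),
\end{equation}
and
\begin{equation}\label{integr}
\int_{\R^d}\widetilde Q(\xi)^2\,\widetilde P(\xi)^{-2}\,\dd\xi<\infty .
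\end{equation}
If $d\ge2$, then $\deg P>(d+1)/2$.
\end{Pro}

The next polynomial shows that the degree bound is sharp. For $d=1$ let $\mu:=1$ and $P_\star(s):=s$. For $d\ge2$ let $\mu$ be the smallest integer greater than $(d+1)/2$, and put
\[
P_\star(s):=\sigma^{\mu-2[\mu/2]}\prod_{l=1}^{[\mu/2]}\Big(\sigma^2-c_l^2\sum_{i=1}^d(s_i-\sigma)^2\Big),
\qquad \sigma:=\frac1d\sum_{i=1}^ds_i,\quad c_l:=\frac1{l\sqrt{d(d-1)}} .
\]
It is homogeneous of degree $\mu$, and $P_\star(\one)=1$. For $d=2$ it equals $s_1s_2$.

\begin{Pro}\label{failure}
Let the innovations be Gaussian, and suppose that $p_{\theta_\star}(z)=P_\star(\one-z)$ for some $\theta_\star\in\R^\Lambda$. Then there is a sequence $\theta_n\to\theta_\star$ under which $W_n$ does not converge in distribution to $\chi_r^2$.
\end{Pro}

\section{Covariance structure}\label{sec2}

We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. Constants $C$ may change from line to line.

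For a power series $f$ let $T_n(f):=(f_{k-l})_{k,l\in R_n}$, where $f_k:=0$ off $\Z_+^d$. If vectors indexed by $R_n$ are identified with polynomials, then $T_n(f)$ is multiplication by $f$ followed by truncation. Hence
\begin{equation}\label{toep}
T_n(f)T_n(f')=T_n(ff'),\qquad \|T_n(f)\|_{\HS}=\|f\|_n,\qquad \|T_n(f)\|\le\sup_{\D^d}|f|,
\end{equation}
the last for $f$ holomorphic in $\D^d$. Applied to the truncation of an arbitrary $f$, it gives
\begin{equation}\label{fourier}
\|T_n(f)\|\le\max_{\zeta\in\T^d}\Big|\sum_{k\in R_n}f_k\zeta^k\Big| .
\end{equation}
If $f(0)=0$, then $T_n(f)$ is strictly lower triangular in the lexicographic order.

Let $\varepsilon:=(\varepsilon_k)_{k\in R_n}$. The observations form the vector $T_n(1/p_\theta)\varepsilon$. So if $q\in\mathcal Q$ has coefficient vector $c$ and $n>m$, then
\begin{equation}\label{lower}
c^\top(\E B_n)c=\|q/p_\theta\|_n^2\ge\frac{\|q\|_n^2}{\|T_n(p_\theta)\|^2}\ge\frac{(n-m)^d\|c\|^2}{(1+\sum_j|\theta_j|)^2}.
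\end{equation}
In particular $C_n$ exists. Let $q_{n,i}\in\mathcal Q$ have the $i$th row of $C_n$ as its coefficient vector, and let $M_{n,i}:=T_n(q_{n,i}/p_{\theta_n})$. These matrices commute, they are orthonormal in the Hilbert--Schmidt inner product, and
\[
\bar A_{n,i}=\langle M_{n,i}\varepsilon,\varepsilon\rangle,\qquad \bar B_{n,ij}=\langle M_{n,i}\varepsilon,M_{n,j}\varepsilon\rangle .
\]
Under bounded fourth moments, $\operatorname{Var}\langle M\varepsilon,\varepsilon\rangle\le C\|M\|_{\HS}^2$ for every matrix $M$. Therefore
\begin{equation}\label{var}
\E\bar A_{n,i}^2\le C,\qquad \E(\bar B_{n,ij}-\delta_{ij})^2\le C\|M_{n,i}\|^2\le C .
\end{equation}

By a \emph{product vector} we mean a polynomial $v(z)=\prod_iv_i(z_i)$, where each $v_i$ is a complex polynomial of degree less than $n$ whose coefficient vector has norm at most $1$.

\begin{Lem}\label{product}
For each $\eta>0$ there is $\eta_1>0$, depending only on $\eta$ and $d$, with the following property. If $\|f\|_n\le1$ and $\|T_n(f)\|\ge\eta$, then $\|T_n(f)v\|\ge\eta_1$ for some product vector $v$.
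\end{Lem}

\begin{proof}
Reversing the rows of $T_n(f)$ and padding with zeros gives the matrix $\mathcal H=(h_{k+l})_{k,l\in\Z_+^d}$, where $h_k:=f_{(n-1)\one-k}$. We have $\sum_k|h_k|^2\prod_i(k_i+1)\le1$.

Partition $\Z_+^d$ into the boxes $D_I:=\prod_i[2^{I_i}-1,2^{I_i+1}-2]$, $I\in\Z_+^d$, and let $\mathcal H_{IJ}$ be the corresponding blocks. The entries of $\mathcal H_{IJ}$ are the $h_k$ with $k$ in the box $D:=D_I+D_J$. This box has $L_i:=2^{I_i}+2^{J_i}-1$ points in the $i$th direction, and $k_i+1\ge L_i$ on it. Hence
\begin{equation}\label{tail}
\sum_{k\in D+\Z_+^d}|h_k|^2\le1/\#D .
\end{equation}
Each $h_k$ occurs in the block at most $\prod_i2^{\min(I_i,J_i)}$ times, so $\|\mathcal H_{IJ}\|_{\HS}^2\le2^{-|I-J|}$. Let $b:=\max_{I,J}\|\mathcal H_{IJ}\|$. Grouping the blocks according to the value of $I-J$, we get
\[
\eta\le\sum_{\Delta\in\Z^d}\min\{b,2^{-|\Delta|/2}\}.
\]
Thus $b$ is bounded below in terms of $\eta$ and $d$.

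Take a block of norm $b$. It is a submatrix of the reflected convolution with the restriction of $h$ to $D$, so $|\sum_{k\in D}h_k\zeta^k|\ge b$ for some $\zeta\in\T^d$. Put $\rho:=b^2/(8d)$. If $0\le l_i\le\rho L_i$ for all $i$, the symmetric difference of $D$ and $D+l$ has at most $2d\rho\,\#D$ points. By \eqref{tail} and the Cauchy--Schwarz inequality, $|\sum_{k\in D+l}h_k\zeta^k|\ge b/2$.

Let $v_k:=(\#D)^{-1/2}\zeta^k$ on $D$ and $v_k:=0$ elsewhere. Then $|(\mathcal Hv)_l|\ge(\#D)^{-1/2}b/2$ for at least $\rho^d\#D$ indices $l$, so $\|\mathcal Hv\|\ge\rho^{d/2}b/2$. The restriction of $v$ to $R_n$ is the required product vector.
\end{proof}

\begin{Lem}\label{bulk}
If $\|f\|_n\le1$, $\|f'\|_n\le1$ and $1\le N\le n$, then
\[
\|T_n(f)T_n(f')\|_{\HS}\le\|T_N(f)\|+C\sqrt{1-N/n},
\]
where $C$ depends only on $d$.
\end{Lem}

\begin{proof}
Write the product as $\sum_{k\in R_n}u_kw_k^\top$, where $u_k$ is the $k$th column of $T_n(f)$ and $w_k^\top$ is the $k$th row of $T_n(f')$. Apart from zero rows, the columns with $\min_ik_i\ge n-N$ form a copy of $T_N(f)$. Their contribution therefore has Hilbert--Schmidt norm at most $\|T_N(f)\|$.

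The numbers $\|u_k\|^2$ decrease in each $k_i$ and have sum at most $1$, so $\|u_k\|^2\le\prod_i(k_i+1)^{-1}$. Likewise the numbers $\|w_k\|^2$ increase, and $\|w_k\|^2\le\prod_i(n-k_i)^{-1}$. The bound for the remaining terms now follows from
$\sum_{0\le t<K}((t+1)(n-t))^{-1/2}\le C\sqrt{K/n}$, $0\le K\le n$.
\end{proof}

\begin{Lem}\label{doubling}
Let $f_n=q_n/p_n$, where $p_n,q_n$ have degree at most $m$, $p_n$ has no zero in $\D^d$, and $\|f_n\|_n\le1$. Then $\limsup_n\|f_n\|_{2n}<\infty$. Consequently, if $\|T_n(f_n)\|\not\to0$, then the sequence $f'_{2n}:=f_n$ is resonant.
\end{Lem}

\begin{proof}
We drop the index from $f,p,q$. For $\rho<1$ close to $1$ let $w_l:=\rho^2e^{\ii l(1-\rho)}$, $l=0,\dots,m$. The mutual distances of $\rho,w_0,\dots,w_m$ are of order $1-\rho$, and so are their distances from $\T$. Fix $\zeta\in\T^d$. Lagrange interpolation gives $|q(\rho\zeta)|\le C\sum_l|q(w_l\zeta)|$. Factoring $w\mapsto p(w\zeta)$ into linear factors gives $|p(w_l\zeta)|\le C|p(\rho\zeta)|$. Hence $|f(\rho\zeta)|\le C\sum_l|f(w_l\zeta)|$, with $C$ depending only on $m$.

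Square this inequality and integrate over $\zeta$. For $J(t):=\sum_k|f_k|^2e^{-t|k|}$ we obtain $J(t)\le KJ(2t)$ for $0<t<t_0$, where $K\ge1$ and $t_0$ depend only on $m$. Take $t:=2\log(2K)/n$. The terms with $|k|\ge n/2$ contribute at most $e^{-tn/2}J(t)\le J(2t)/2$ to $J(2t)$. Thus for large $n$
\[
\|f\|_{2n}^2\le Cn^dJ(2t)\le 2Cn^d\sum_{|k|<n/2}|f_k|^2\le 2^{d+1}C\|f\|_n^2 .
\]
The last assertion follows from \eqref{fourier}, with $\delta=1/2$ in \eqref{res}.
\end{proof}

\section{Proof of Proposition \ref{Bn}}\label{sec3}

Tightness follows from \eqref{var}. By \citet[Theorem 8]{carbery}, a nonzero polynomial $F$ of degree at most $k$ in a standard Gaussian vector of any dimension satisfies $\PP(|F|\le t\,\E|F|)\le Ck\,t^{1/k}$ for $t>0$. We apply this to $\det\bar B_n$, which has degree $2r$. It then suffices to prove $\liminf_n\E\det\bar B_n>0$. Suppose instead that $\E\det\bar B_n\to0$ along a subsequence.

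For $c\in\R^r$ put $M_n(c):=\sum_ic_iM_{n,i}$. The seminorms $\|M_n(c)\|$ are bounded by $\|c\|$, so along a further subsequence they converge uniformly on the unit sphere. A fixed rotation of $\R^r$ does not change $\det\bar B_n$. We may thus assume that, for some $0\le\ell\le r$ and $\eta>0$,
\[
\|M_n(c)\|\ge\eta\|c\|\quad\text{for }c\in\R^\ell\times\{0\},\qquad\quad \|M_{n,i}\|\to0\quad\text{for }i>\ell .
\]
We claim that there are real vectors $v_n$ of bounded norm with
\begin{equation}\label{cyclic}
\|M_n(c)v_n\|\ge\eta_1\|c\|/2\qquad\text{for }c\in\R^\ell\times\{0\},
\end{equation}
where $\eta_1$ is given by Lemma~\ref{product}.

Choose an $(\eta_1/2)$-net $c^1,\dots,c^K$ of the unit sphere of $\R^\ell\times\{0\}$, and product vectors $v^\nu=\prod_iv_i^\nu(z_i)$ with $\|M_n(c^\nu)v^\nu\|\ge\eta_1$. By the Fej\'er--Riesz theorem there are real polynomials $o_i$ of degree less than $n$, without zeros in the closed unit disc, such that
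\[
|o_i(w)|^2=1+\sum_{\nu=1}^K\big(|v_i^\nu(w)|^2+|v_i^\nu(\bar w)|^2\big),\qquad w\in\T .
\]
Put $v_n(z):=\prod_io_i(z_i)$. Then $\|v_n\|^2\le(2K+1)^d$, and $|v^\nu/v_n|\le1$ in $\D^d$. By \eqref{toep},
\[
\|M_n(c)v^\nu\|=\|T_n(v^\nu/v_n)M_n(c)v_n\|\le\|M_n(c)v_n\|
\]
for all $c$ and $\nu$. Taking the $c^\nu$ nearest to $c/\|c\|$ gives \eqref{cyclic}.

Let $G_n(t)$ be the Gram matrix of the vectors $M_{n,i}(\varepsilon+tv_n)$, $i=1,\dots,r$. Since $\|v_n\|$ is bounded, the laws of $\varepsilon+tv_n$ are contiguous to those of $\varepsilon$. Hence $\det G_n(t)\to0$ in probability for each fixed $t$. The entries of $G_n(t)$ are tight. For $i>\ell$ and any $j$ we have $G_n(t)_{ij}\to\delta_{ij}$ in $L^2$, by \eqref{var} and because the terms containing $v_n$ have $L^2$ norm $O(\|M_{n,i}\|)$.

So the leading $\ell\times\ell$ minor of $G_n(t)$ tends to $0$ in probability for each $t$; an empty minor is read as $1$. This minor is a polynomial in $t$ of degree at most $2\ell$, so all its coefficients tend to $0$ in probability. But the coefficient of $t^{2\ell}$ is the Gram determinant of the vectors $M_{n,i}v_n$, $i\le\ell$, which is at least $(\eta_1/2)^{2\ell}$ by \eqref{cyclic}. This is a contradiction. \qed

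\section{Proof of Proposition \ref{An}}\label{sec4}

We use Gaussian integration by parts, in the manner of \citet{nn}. Since there is no resonance, \eqref{fourier} gives $\|T_{[\delta n]}(q_{n,i}/p_{\theta_n})\|\to0$ for every $\delta<1$. By Lemma~\ref{bulk}, for every $i$,
\begin{equation}\label{kappa}
\kappa_{n,i}:=\max_j\|M_{n,j}M_{n,i}\|_{\HS}\to0 .
\end{equation}
Let $\phi(a,b)$ be a bounded smooth function with bounded gradient. As $M_{n,i}$ has zero trace,
\[
\E\,\bar A_{n,i}\,\phi(\bar A_n,\bar B_n)=\E\big\langle M_{n,i}\varepsilon,\nabla_\varepsilon\,\phi(\bar A_n,\bar B_n)\big\rangle .
\]
Omitting the index $n$, we have
\begin{align*}
\langle M_i\varepsilon,\nabla_\varepsilon\bar A_j\rangle&=\bar B_{ij}+\langle M_jM_i\varepsilon,\varepsilon\rangle,\\
\langle M_i\varepsilon,\nabla_\varepsilon\bar B_{jk}\rangle&=\langle M_jM_i\varepsilon,M_k\varepsilon\rangle+\langle M_kM_i\varepsilon,M_j\varepsilon\rangle .
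\end{align*}
The three inner products on the right have $L^1$ norm at most $C\kappa_{n,i}$. For the first this holds because $M_jM_i$ has zero trace, and for the others by the Cauchy--Schwarz inequality. The bounds \eqref{var} allow us to pass to the limit, and we get
\begin{equation}\label{stein}
\E\,A_i\,\phi(A,B)=\sum_{j=1}^r\E\,B_{ij}\,\frac{\partial\phi}{\partial a_j}(A,B).
\end{equation}
Observe that \eqref{stein} for a given $i$ uses \eqref{kappa} only for that $i$.

Take $\phi(a,b)=e^{\ii\langle u,a\rangle}\phi_0(b)$. Then the conditional characteristic function $\psi(u):=\E(e^{\ii\langle u,A\rangle}\mid B)$ satisfies $\nabla\psi(u)=-\psi(u)Bu$. Hence $\psi(u)=\exp(-u^\top Bu/2)$. \qed

\section{Proof of Proposition \ref{inverse}}\label{sec5}

The rescaled coefficients of $q_n/p_n$ will converge to a nonzero function $g$, supported in the positive orthant, that solves $P(\partial)g=Q(\partial)\delta_0$ in $(-\infty,1)^d$. The difficulty is to show $Q\ne0$. The equation alone does not give this: for $d=2$, every function of $x_1+x_2$ that vanishes where $x_1+x_2\le1$ solves $(\partial_1-\partial_2)g=0$. The first two lemmas exclude such limits.

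We use the regularity of the Gauss--Manin connection (\citealp[Th\'eor\`eme II.7.9]{deligne}; \citealp{katz}) in the following form. Let $\omega$ be a rational $d$-form on $\CC^d$ that depends rationally on parameters $w\in\CC^L$. Then there are a polynomial $\Delta(w)\not\equiv0$ and an integrable linear system $\dd\Phi=\Omega\Phi$ in $w$, whose coefficients are rational with poles only on $\{\Delta=0\}$, with two properties. First, the integral of $\omega$ over a fixed cycle that avoids its poles is the first component of a local solution. Second, the pullback of the system to any algebraic curve not contained in $\{\Delta=0\}$ has only regular singular points, including those at infinity.

The bound in the next lemma is an instance of the bounded slope principle of \citet{grig} and \citet[Section 3]{bny}. We include their argument for completeness.

\begin{Lem}\label{slope}
Fix $m$ and $a\in\mathbb N^d$. Let $\lambda$ be the vector of free coefficients of complex polynomials $p,q$ of degree at most $m$ with $p(0)=1$. Let $f=q/p$ and $I(y,\lambda):=\sum_{N\ge0}f_{Na}y^N$. There are polynomials $b_0,\dots,b_\kappa$ in $(y,\lambda)$ with $b_\kappa\not\equiv0$ and a constant $C$ such that $\sum_kb_k\partial_y^kI=0$ and
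\begin{equation}\label{slopeb}
R^{-k}\max_{|y-1|\le R}|b_k(y,\lambda)|\le C\,R^{-\kappa}\max_{|y-1|\le R}|b_\kappa(y,\lambda)|
\end{equation}
for all $k$, all $\lambda$ and all $R>0$.
\end{Lem}

\begin{proof}
For small $y$ and $\lambda$,
\[
I(y,\lambda)=\frac1{(2\pi\ii)^d}\int_{\T^d}\frac{q(z)}{p(z)}\,\frac{z^a}{z^a-y}\,\frac{\dd z_1\cdots\dd z_d}{z_1\cdots z_d},
\]
so the regularity theorem applies with $w=(y,\lambda)$. There are rational row vectors $\rho_k$, with poles only on $\{\Delta=0\}$, such that $\partial_y^k\Phi_1=\rho_k\Phi$ for all solutions $\Phi$. Let $\kappa$ be the first index for which $\rho_0,\dots,\rho_\kappa$ are linearly dependent over $\CC(y,\lambda)$. Clearing denominators gives a relation $\sum_kb_k\rho_k=0$. Then $\sum_kb_k\partial_y^kI=0$ for small $y$ and $\lambda$. This identity of power series in $y$ extends to all $\lambda$, because each $f_{Na}$ is a polynomial in $\lambda$.

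Fix a nonzero $\kappa\times\kappa$ minor of the matrix with rows $\rho_0,\dots,\rho_{\kappa-1}$. Let $G$ be the nonempty Zariski open set of those $\lambda$ for which none of $\Delta$, $b_\kappa$ and this minor vanishes identically in $y$. The substitution $y=1-Ru$ turns the operator into $\sum_k\beta_k(u)\partial_u^k$, where $\beta_k(u):=(-R)^{-k}b_k(1-Ru,\lambda)$.

Suppose that \eqref{slopeb} fails for every $C$. By continuity, the ratio $\max_k\|\beta_k\|/\|\beta_\kappa\|$ of coefficient norms is then unbounded on $G\times(\CC\setminus\{0\})$. Consider the graph of the map $(\lambda,R)\mapsto[\beta_0:\dots:\beta_\kappa]$ on this set. Its projective closure contains a point with $\beta_\kappa=0$, and some irreducible algebraic curve in the closure passes through this point and meets the graph. We obtain an algebraic curve $(\lambda(\tau),R(\tau))$, meromorphic at $\tau=0$ and lying in $G\times(\CC\setminus\{0\})$ for small $\tau\ne0$, along which the ratio tends to infinity as $\tau\to0$.

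We have $\Delta(1-R(\tau)u,\lambda(\tau))=\tau^e(\Delta_0(u)+O(\tau))$ for some integer $e$ and some polynomial $\Delta_0\ne0$. Let $U$ be a disc whose closure contains no zero of $\Delta_0$. On $U\times\{0<|\tau|<\tau_0\}$ the pulled back system is holomorphic. So it has a fundamental matrix $Y(u,\tau)\tau^E$, where $E$ is a constant matrix and $Y$ is single-valued. By regularity, $Y(u,\cdot)$ has at most a pole at $0$ for each $u$. The order of this pole is bounded, since the Laurent coefficients are holomorphic in $u$ and $U$ is uncountable.

The entries of the first row of $Y$ solve $\sum_k\beta_k\partial_u^k\phi=0$. By the definition of $G$, some $\kappa$ of them have a Wronskian in $u$ that is not identically zero. Multiplying by a power of $\tau$, we get solutions $\phi_1,\dots,\phi_\kappa$ that are holomorphic at $\tau=0$. If their Wronskian vanishes identically on $\{\tau=0\}$, then so does a nontrivial linear combination of them with constant coefficients. Replace one of the $\phi_i$ occurring in it by this combination divided by $\tau$. This lowers the order of vanishing of the Wronskian along $\{\tau=0\}$ by one.

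After finitely many steps the Wronskian is nonzero at some point $(u_0,0)$. By Cramer's rule all quotients $\beta_k/\beta_\kappa$ are bounded near that point. Norms on polynomials of bounded degree are equivalent, so $\max_k\|\beta_k\|/\|\beta_\kappa\|$ stays bounded as $\tau\to0$. This is a contradiction.
\end{proof}

\begin{Lem}\label{analytic}
Let $a\in\mathbb N^d$ and let $f_n=q_n/p_n$ be rational functions of bounded degree with $p_n(0)=1$. Put $c_n(N):=f_{n,Na}$. If $c_n([nt])$ converges locally uniformly on a bounded interval $(0,T)$ to a continuous function $\gamma(t)$, then $\gamma$ is real analytic on $(0,T)$.
\end{Lem}

\begin{proof}
Let $\lambda_n$ be the coefficient vector of $(p_n,q_n)$. After a sufficiently small perturbation, which does not affect the limit, we may assume $b_\kappa(\cdot,\lambda_n)\not\equiv0$. In the variable $u=n(1-y)$ the equation of Lemma~\ref{slope} reads $\sum_k\beta_{n,k}(u)\partial_u^kI=0$. Normalize it so that $\max_{|u|\le1}|\beta_{n,\kappa}|=1$. Using \eqref{slopeb} with radius $R/n$, we get
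\[
\max_{|u|\le R}|\beta_{n,k}(u)|\le C\,R^{k-\kappa}\max_{|u|\le R}|\beta_{n,\kappa}(u)|,\qquad R>0 .
\]
Taking $R=1$ shows that along a subsequence $\beta_{n,k}\to\beta_k$, with $\beta_\kappa\ne0$. The limits satisfy the same inequality. Letting $R\to\infty$ gives $\deg\beta_k<\deg\beta_\kappa$ for $k<\kappa$, where $\deg0:=-\infty$.

On Taylor coefficients in $y$, multiplication by $u$ acts as $c(N)\mapsto n(c(N)-c(N-1))$, and $\partial_u$ acts as $c(N)\mapsto-n^{-1}(N+1)c(N+1)$. With $N=[nt]$ we can therefore pass to the limit in the sense of distributions on $(0,T)$, and obtain
\[
\sum_{k=0}^\kappa\beta_k\Big(\frac{\dd}{\dd t}\Big)\big((-t)^k\gamma(t)\big)=0 .
\]
This is a linear equation of order $\deg\beta_\kappa$ with polynomial coefficients. Its leading coefficient is a nonzero multiple of $t^\kappa$, so all its solutions on $(0,T)$ are analytic.
\end{proof}

For polynomials of bounded degree, $\widetilde P(\xi)$ is a norm of $P(\ii\xi+\cdot)$. Hence, uniformly in $\xi$ and in $\|\eta\|\le1$,
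\begin{equation}\label{norms}
\widetilde P(\xi+\eta)\asymp\widetilde P(\xi),\qquad
\widetilde P(\xi)^2\asymp\int_{\|\xi'\|\le1}|P(\ii\xi+\ii\xi')|^2\dd\xi',\qquad
\widetilde{PQ}\asymp\widetilde P\,\widetilde Q .
\end{equation}
Moreover, $\inf\widetilde P>0$ if $P\ne0$.

\begin{Lem}\label{limit}
Let $f_n=q_n/p_n$, where $p_n,q_n$ have degree at most $m$, $p_n(0)=1$ and $K:=\limsup_n\|f_n\|_n<\infty$. Let $\zeta_n\in\T^d$ and $a_n>0$ be such that $P_n\to P\ne0$ in the notation of \eqref{scale}. Put
\[
g_n(x):=n^df_{n,[nx]}\,\zeta_n^{[nx]},\qquad x\in\mathcal O:=(-\infty,1)^d .
\]
Along a subsequence, $Q_n$ converges to a polynomial $Q$, possibly zero, $g_n$ converges weakly in $L^2_{\rm loc}(\mathcal O)$ to a function $g$ supported in $[0,1)^d$, and
\begin{equation}\label{pde}
P(\partial)g=Q(\partial)\delta_0\qquad\text{in }\mathcal O .
\end{equation}
Further, \eqref{integr} holds, and every zero $s\in\CC_+^d$ of $P$ satisfies
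\begin{equation}\label{zero}
|Q(s)|\le CK\exp\big(-\tfrac14\min_i\re s_i\big)\sum_{\alpha\ne0}|P^{(\alpha)}(s)|,
\end{equation}
where $C$ depends only on $d$ and $m$.
\end{Lem}

\begin{proof}
We have $\int|g_n|^2\prod_i(1-x_i)\,\dd x\le\|f_n\|_n^2$. So a weak limit point $g$ exists, and the same integral for $g$ is at most $K^2$. Let $\nabla_n$ be the vector of backward difference quotients with step $1/n$, and let $\delta_n$ be $n^d$ times the indicator of $[0,1/n)^d$. The identity $p_nf_n=q_n$ gives
\[
P_n(\nabla_n)g_n=Q_n(\nabla_n)\delta_n\qquad\text{in }\mathcal O .
\]
The left side converges to $P(\partial)g$ as a distribution. If $\|Q_n\|$ were unbounded, division by $\|Q_n\|$ would produce a nonzero polynomial $Q^*$ with $Q^*(\partial)\delta_0=0$, which is impossible. This proves \eqref{pde}.

Fix $\chi\in C_c^\infty((-\frac12,\frac12)^d)$ equal to $1$ on $[-\frac14,\frac14]^d$. Testing \eqref{pde} with $\chi(x)e^{-s\cdot x}$ and using Leibniz's formula, we get
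\[
Q(s)=\sum_\alpha P^{(\alpha)}(s)\,G_\alpha(s),\qquad G_\alpha(s):=\frac1{\alpha!}\int e^{-s\cdot x}g(x)\,(-\partial)^\alpha\chi(x)\,\dd x .
\]
By Plancherel's theorem $G_\alpha(\ii\,\cdot)\in L^2(\R^d)$. Hence $Q(\ii\,\cdot)/\widetilde P\in L^2(\R^d)$, and \eqref{integr} follows from \eqref{norms}. For $\alpha\ne0$ the integrand of $G_\alpha$ vanishes unless $x\in[0,\frac12]^d$ and $\max_ix_i\ge\frac14$. This gives \eqref{zero}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{inverse}]
Pass to a subsequence and choose $\zeta_n$ so that the sums in \eqref{res} stay away from zero. Choose $a_n$ so that $\|P_n\|=1$. We may assume $P_n\to P$ and apply Lemma~\ref{limit}.

The functions $\Gamma_n(x):=\int_{[0,x]}g_n$ are equicontinuous on compact subsets of $[0,1)^d$. So they converge uniformly there to $\Gamma(x):=\int_{[0,x]}g$. By \eqref{res}, $\Gamma(\delta\one)\ne0$. For $a\in\mathbb N^d$, the number $\Gamma_n((Na+\one)/n)$ is the coefficient of $z^{Na}$ in $f_n(\zeta_nz)/\prod_i(1-z_i)$. By Lemma~\ref{analytic}, the function $t\mapsto\Gamma(ta)$ is analytic on $(0,1/\max_ia_i)$.

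Let $e:=\deg P$, and let $P^{\rm top}$ be the homogeneous part of $P$ of degree $e$. Suppose $Q=0$. Choose $\xi\in(0,\infty)^d$ with $P^{\rm top}(\xi)\ne0$. The function $g$ solves $P(\partial)g=0$ and vanishes on $\{\xi\cdot x<0\}$. By Holmgren's uniqueness theorem \citep[Theorem 8.6.5]{hor}, a distribution solution that vanishes on one side of a non-characteristic hyperplane vanishes in a neighbourhood of it. So $g=0$ near the origin. Then $\Gamma$ vanishes on all the rays just considered. These rays are dense, so $\Gamma=0$, a contradiction. Thus $Q\ne0$.

It remains to bound $e$ when $d\ge2$. If $Q$ is not constant, then $\widetilde Q(\xi)\ge\|\xi\|/C$ for all large $\xi$ in some open cone, while $\widetilde P(\xi)\le C\|\xi\|^e$. In this case \eqref{integr} gives $2e-2>d$.

Let $Q$ be a nonzero constant. Then $e\ge1$ by \eqref{integr}. By \eqref{zero}, the polynomial $s\mapsto\tau^{-e}P(\tau s)$ has no zero in a given compact subset of $\CC_+^d$ once $\tau$ is large. By Hurwitz's theorem $P^{\rm top}$ has no zero in $\CC_+^d$, and by homogeneity it has none in $-\CC_+^d$. So for each real $\xi'\perp\one$ the polynomial $t\mapsto P^{\rm top}(\ii(t\one+\xi'))$ has degree $e$ and only real roots, all of size $O(\|\xi'\|)$. If $t$ is within distance $1$ of a root, then $\widetilde P(t\one+\xi')\le C(1+\|\xi'\|)^{e-1}$. Hence \eqref{integr} implies
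\[
\int_{\R^{d-1}}(1+\|\xi'\|)^{2-2e}\,\dd\xi'<\infty,
\]
that is, $2e>d+1$.
\end{proof}

\section{Proof of Proposition \ref{failure}}\label{sec6}

Write $p_\star:=p_{\theta_\star}$. We first collect the properties of $P_\star$.

\begin{Lem}\label{star}
The polynomial $p_\star$ has no zero in $\D^d$, and the following hold.
\begin{itemize}
\item[(a)] $\|1/p_\star\|_n\le Cn^\mu$.
\item[(b)] If $\int\widetilde Q^2\widetilde P_\star^{-2}\,\dd\xi<\infty$ for a polynomial $Q$, then $Q$ is constant.
\item[(c)] If $q_n\in\mathcal Q$, $q_n(\one)=0$ and $\|q_n/p_\star\|_n\le1$, then $\|T_n(q_n/p_\star)\|\to0$.
\end{itemize}
\end{Lem}

\begin{proof}
For $d=1$ everything is immediate, since in (c) the quotient is a polynomial of bounded degree. Let $d\ge2$.

Each quadratic factor $F$ of $P_\star$ has signature $(1,d-1)$. It is positive on $(0,\infty)^d$, because $\sum_i(x_i-\sigma)^2<d(d-1)\sigma^2$ there. If $F(x+\ii y)=0$ with $F(x)>0$, then $y$ is $F$-orthogonal to $x$ and $F(y)=F(x)>0$, which the signature forbids. So $P_\star$ has no zero in $\CC_+^d$, and $p_\star$ has none in $\D^d$.

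(a) For $\xi=t\one+\xi'$ with $\xi'\perp\one$ we have
\[
P_\star(\one+\ii\xi)=\prod_{l=1}^\mu\big(1+\ii(t-\gamma_l\|\xi'\|)\big),
\]
where the $\gamma_l$ are the distinct numbers $\pm c_l$, together with $0$ if $\mu$ is odd. The integral of $|P_\star(\one+\ii\xi)|^{-2}$ over $t$ is therefore at most $C(1+\|\xi'\|)^{2-2\mu}$. As $2\mu>d+1$, the polynomial $P_\star$ satisfies \eqref{vertex}.

Being homogeneous and without zeros in $\CC_+^d$, $P_\star$ is hyperbolic. So $1/P_\star$ is the Laplace transform of a distribution $E$ supported in $[0,\infty)^d$ \citep[Theorem 12.5.1]{hor}. By Plancherel's theorem and homogeneity, $E$ is a function, and $\int e^{-t\,\one\cdot x}E(x)^2\dd x=Ct^{d-2\mu}$ for $t>0$. The Taylor coefficients of $1/p_\star$ are $G_k=\int E(x)\pi_k(x)\,\dd x$, where $\pi_k(x):=e^{-\one\cdot x}x^k/k!$ is a probability density on the orthant. By Jensen's inequality,
\[
\sum_kG_k^2(1-1/n)^{|k|}\le\int e^{-\one\cdot x/n}E(x)^2\,\dd x=Cn^{2\mu-d},
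\]
and (a) follows.

(b) If $Q$ is not constant, then some $Q^{(\alpha)}$ has degree exactly one. Its linear part does not vanish at all the vectors $c_1\|\xi'\|\one+\xi'$, since these span $\R^d$. So for all large $\xi'$ in an open cone, and for $|t-c_1\|\xi'\||\le1$, we have $\widetilde Q(\xi)\ge\|\xi'\|/C$ and $\widetilde P_\star(\xi)\le C\|\xi'\|^{\mu-1}$. The integral is then at least a multiple of $\int^\infty\rho^{d+2-2\mu}\dd\rho$, which diverges because $2\mu\le d+3$.

(c) Suppose not. By Lemma~\ref{doubling}, after reindexing, Proposition~\ref{inverse} applies and gives $\zeta_n,a_n,P,Q$ with $\deg P=\mu$. Put $w_n:=n(\one-\zeta_n)$, so that
\[
a_nP_n(s)=n^{-\mu}P_\star(w_n+\zeta_ns).
\]
The terms of degree $\mu$ show that $a_n\asymp n^{-\mu}$. The terms of degree $\mu-1$ then show that $\sum_iw_{n,i}\partial_iP_\star$ is bounded. The real polynomials $\partial_iP_\star$ are linearly independent: otherwise $P_\star$ would be invariant along a real direction, contrary to \eqref{vertex}. So we may assume $w_n\to w$ and $\zeta_n\to\one$. Then $P$ is a multiple of $P_\star(w+\cdot)$, and $\widetilde P\asymp\widetilde P_\star$. By (b), $Q$ is a nonzero constant. But $q_n(\one)=0$ gives $Q(-w)=0$, a contradiction.
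\end{proof}

The next lemma lets us avoid computing the limit law. Its proof is a version of the uniqueness theorem for the Radon transform.

\begin{Lem}\label{radon}
Let $U$ and $S>0$ be random variables, and put $L_\lambda:=\exp(\lambda SU-\lambda^2S^2/2)$. Suppose that for every $\lambda\in\R$ the variable $(U-\lambda S)^2$ has the distribution $\chi_1^2$ under the measure $L_\lambda\,\dd\PP$. Then $U$ is standard normal and independent of $S$.
\end{Lem}

\begin{proof}
Define a measure $\nu$ on $\R^2$ by
\[
\int\Psi\,\dd\nu:=\sqrt{\pi/2}\ \E\,e^{U^2/2}\big(\Psi(U,S)+\Psi(-U,-S)\big).
\]
Since $L_\lambda=e^{U^2/2}e^{-(U-\lambda S)^2/2}$, the assumption says that the image of $\nu$ under $(x,y)\mapsto x-\lambda y$ is Lebesgue measure for every $\lambda$.

Let $\alpha(x)=\int\alpha_0(u)e^{\ii ux}\dd u$ and $\beta(y)=\int\beta_0(v)e^{\ii vy}\dd v$, where $\alpha_0\in C_c^\infty(\R\setminus\{0\})$ and $\beta_0\in C_c^\infty(\R)$. The substitution $v=-\lambda u$ gives
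\[
\alpha(x)\beta(y)=\int\phi_\lambda(x-\lambda y)\,\dd\lambda,\qquad
\phi_\lambda(x):=\int\alpha_0(u)\beta_0(-\lambda u)|u|e^{\ii ux}\dd u .
\]
The functions $\phi_\lambda$ vanish for large $|\lambda|$, are bounded in $L^1$ and have integral zero. By Fubini's theorem, $\int\alpha(x)\beta(y)\,\dd\nu=0$.

The first marginal of $\beta(y)\,\dd\nu$ has a bounded density. We have just shown that the Fourier transform of this density is supported at $0$. So the density is a bounded polynomial, hence a constant. The functions $\beta$ determine finite measures, so $\nu$ is invariant under translations in $x$. It is thus the product of Lebesgue measure and a measure in $y$. Restricting to $y>0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{failure}]
We work under $\theta_\star$. Choose $C_n$ so that $q_{n,2},\dots,q_{n,r}$ span $\{q\in\mathcal Q:q(\one)=0\}$ and $q_{n,1}(\one)>0$. Expand a monomial $z^j$, $j\in\Lambda$, in the orthonormal basis $(q_{n,i})$ and evaluate at $\one$. By Lemma~\ref{star}(a),
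\[
1\le\|z^j/p_\star\|_n\,q_{n,1}(\one)\le Cn^\mu q_{n,1}(\one).
\]
Apply Lemma~\ref{limit} to $q_{n,1}/p_\star$, with $\zeta_n=\one$ and $a_n=n^{-\mu}$. By Lemma~\ref{star}(b), along a subsequence
\begin{equation}\label{omega}
n^\mu q_{n,1}(\one-s/n)\to\omega,\qquad\text{where $\omega>0$ is a constant.}
\end{equation}
Pass to a further subsequence along which $(\bar A_n,\bar B_n)\distr(A,B)$. By Lemma~\ref{star}(c), $\|M_{n,i}\|\to0$ for $i\ge2$. For these $i$ we have $B_{ij}=\delta_{ij}$ by \eqref{var}, and \eqref{kappa} holds. By \eqref{stein}, the variables $A_2,\dots,A_r$ are independent, standard normal and independent of $(A_1,B_{11})$. By Proposition~\ref{Bn} we may put $S:=B_{11}^{1/2}>0$ and $U:=A_1/S$. Note that $\E S^2=1$.

For $\lambda\in\R$ let $\theta_{n,\lambda}$ be the parameter with polynomial $p_{n,\lambda}:=p_\star-\lambda q_{n,1}$. By \eqref{lower}, $\theta_{n,\lambda}\to\theta_\star$. We keep $\bar A_n$ and $\bar B_n$ as the functions of the data defined at $\theta_\star$. The likelihood ratio of $\theta_{n,\lambda}$ to $\theta_\star$ is
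\[
L_{n,\lambda}=\exp\big(\lambda\bar A_{n,1}-\lambda^2\bar B_{n,11}/2\big).
\]
The Wald statistic at $\theta_{n,\lambda}$ is $(\bar A_n-\lambda\bar B_ne_1)^\top\bar B_n^{-1}(\bar A_n-\lambda\bar B_ne_1)$, where $e_1$ is the first unit vector.

Let $M:=M_{n,1}$. We need Carleman's resolvent bound, which has a short proof here. The eigenvalues $\nu_k$ of $(I-\lambda M)^\top(I-\lambda M)$ have product $1$ and sum $n^d+\lambda^2$. So the nonnegative numbers $\nu_k-1-\log\nu_k$ have sum $\lambda^2$, and $\nu_k\ge e^{-1-\lambda^2}$. Hence
\begin{equation}\label{info}
\E_{\theta_{n,\lambda}}\bar B_{n,11}=\|q_{n,1}/p_{n,\lambda}\|_n^2=\|M(I-\lambda M)^{-1}\|_{\HS}^2\le e^{1+\lambda^2}.
\end{equation}
Consequently $\E_{\theta_\star}L_{n,\lambda}\log L_{n,\lambda}=\frac12\lambda^2\,\E_{\theta_{n,\lambda}}\bar B_{n,11}$ is bounded in $n$, and the $L_{n,\lambda}$ are uniformly integrable. Therefore, under $\theta_{n,\lambda}$, the law of $(\bar A_n,\bar B_n)$ converges to the law of $(A,B)$ under $L_\lambda\,\dd\PP$. In particular the Wald statistic converges in distribution to
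\[
(U-\lambda S)^2+A_2^2+\dots+A_r^2\qquad\text{under }L_\lambda\,\dd\PP .
\]

Suppose that this law is $\chi^2_r$ for every $\lambda$. Dividing Laplace transforms, we see that the assumption of Lemma~\ref{radon} holds. So $\E(L_\lambda\mid S)=1$ and $\E L_\lambda S^2=1$. Under $\theta_{n,\lambda}$, $\bar B_{n,11}$ is a nonnegative Gaussian quadratic form with bounded mean, so it is bounded in $L^2$. By \eqref{info} we conclude that
\[
\|q_{n,1}/p_{n,\lambda}\|_n^2\to\E L_\lambda S^2=1\qquad\text{for every }\lambda .
\]
Now apply Lemma~\ref{limit} to $q_{n,1}/p_{n,\lambda}$, with $\zeta_n=\one$, $a_n=n^{-\mu}$ and $K=1$. By \eqref{omega}, $P=P_\star-\lambda\omega$ and $Q=\omega$. For $\tau>0$ and $\lambda=\tau^\mu/\omega$, the point $\tau\one$ is a zero of $P$. Then \eqref{zero} gives
\[
\omega\le C(1+\tau)^\mu e^{-\tau/4}
\]
with $C$ independent of $\tau$. This is false for large $\tau$. So for some $\lambda$ the sequence $\theta_{n,\lambda}$ has the required property.
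\end{proof}

\section{Proofs of Theorems \ref{main}--\ref{moments}}\label{sec7}

We begin with a common reduction. Suppose that every limit point $(A,B)$ of $(\bar A_n,\bar B_n)$ has $B$ positive definite and $A$ conditionally $\mathcal N(0,B)$ given $B$. We have
\begin{equation}\label{lse}
\widehat\theta_n-\theta_n=C_n^\top\bar B_n^{-1}\bar A_n,\qquad W_n=\bar A_n^\top\bar B_n^{-1}\bar A_n .
\end{equation}
Write $H_nC_n^\top=L_nO_n$, where $L_n$ is lower triangular with positive diagonal and $O_n$ has orthonormal rows. Then
\[
Z_n(H_n)=\mathsf L\big(O_n\bar B_n^{-1}O_n^\top\big)^{-1}O_n\bar B_n^{-1}\bar A_n .
\]
Along any subsequence on which $O_n$ converges and $(\bar A_n,\bar B_n)$ converges in distribution, this vector has a limit whose conditional law given $B$ is $\mathcal N(0,I_\ell)$. Hence $Z_n(H_n)\distr\mathcal N(0,I_\ell)$. By Propositions~\ref{Bn} and \ref{An}, \emph{for Gaussian innovations the LSE is standard on every non-resonant set.}

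\begin{proof}[Proof of Theorem \ref{main}]
If (iii) holds, then $\R^\Lambda$ is non-resonant by Proposition~\ref{inverse}, because $\deg P\le m\le(d+1)/2$. This gives (i), and (i) clearly implies (ii). If (iii) fails, then $m\ge\mu$. So $P_\star(\one-z)$ belongs to the full model of order $m$, and (ii) fails by Proposition~\ref{failure}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Part (a) follows from \eqref{lse}, \eqref{lower} and Proposition~\ref{Bn}.

(b) Suppose that $\Theta$ is resonant, and apply Proposition~\ref{inverse}. We may assume $\theta_n\to\theta\in\Theta$ and $\zeta_n\to\zeta$. Let $e\le(d+1)/2$ be the order of vanishing of $p_\theta$ at $\zeta$. Some coefficient of degree $e$ of $p_{\theta_n}(\zeta_n(\one-s/n))$ has exact order $n^{-e}$, so $a_n\ge n^{-e}/C$. All coefficients of higher degree are $O(n^{-e-1})$. Hence $\deg P\le e$, a contradiction.

(c) Suppose that $q_n/p$ is resonant, where $p=p_\theta$, and take $\zeta_n\to\zeta$, $a_n$, $P$ and $Q$ from Proposition~\ref{inverse}. We show that $\zeta$ is a vertex root. Write $p=p^\circ p^\bullet$, where $p^\circ:=p_\theta^\circ$.

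We first remove the factor $p^\bullet$. Let $F_n$ be the truncation of $q_n/p$ to $R_n$. Its coefficients are uniformly bounded. So $pF_n-q_n$ has bounded coefficients and contains only monomials of degree at least $n$. It is therefore exponentially small, together with its derivatives, on compact subsets of $\D^d$.

Let $\pi$ be an irreducible factor of $p^\bullet$ of multiplicity $e$. Its zeros in $\D^d$ are Zariski dense in $\{\pi=0\}$. Thus $\pi^e$ divides a polynomial $q$ if and only if $q^{(\alpha)}(w)=0$ for all these zeros $w$ and all $|\alpha|<e$. On polynomials of degree at most $m$, finitely many such linear functionals define the multiples of $p^\bullet$. They vanish on $pF_n$, so they are exponentially small on $q_n$. Hence there are polynomials $h_n$ such that $q_n-p^\bullet h_n$ has degree at most $m$ and exponentially small coefficients. Since $a_n\ge n^{-m}/C$, this difference does not affect the limit $Q$.

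Norms of polynomials of bounded degree are multiplicative up to constants. So along a subsequence we get $P=P^\circ P^\bullet$ and $Q=Q^\circ P^\bullet$, where $P^\circ$, $P^\bullet$ and $Q^\circ$ are nonzero limits of positive multiples of $p^\circ$, $p^\bullet$ and $h_n$, evaluated at $\zeta_n(\one-s/n)$. By \eqref{integr} and \eqref{norms},
\begin{equation}\label{circ}
\int_{\R^d}\widetilde{P^\circ}(\xi)^{-2}\,\dd\xi<\infty .
\end{equation}

Next we identify $P^\circ$. Consider the triples $(\zeta',\epsilon,F)$ with $\zeta'\in\T^d$, $\epsilon>0$ and $F$ a positive multiple of $p^\circ(\zeta'(\one-\epsilon s))$. They form a semialgebraic set with $(\zeta,0,P^\circ)$ in its closure. By the curve selection lemma \citep[Proposition 8.1.13]{bcr}, this point is the end of a real analytic arc in the set. Thus
\begin{equation}\label{arc}
p^\circ\big(\zeta e^{\ii x(\tau)}(\one-\epsilon(\tau)s)\big)=a(\tau)F_\tau(s),
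\end{equation}
where $x,\epsilon,a,F$ are analytic at $\tau=0$, $x(\tau)\in\R^d$, $x(0)=0$, $\epsilon(0)=0$, $F_0=P^\circ$, and $\epsilon,a>0$ for $\tau>0$.

Suppose that $\|x(\tau)\|/\epsilon(\tau)$ is unbounded as $\tau\downarrow0$. Then $\epsilon/\|\dot x\|=o(\tau)$. Differentiating \eqref{arc} in $\tau$ gives
\[
\sum_{j=1}^d\frac{\dot\epsilon s_j-\ii\dot x_j(1-\epsilon s_j)}{\epsilon}\,\partial_jF_\tau=\frac{\dot a}{a}F_\tau+\dot F_\tau .
\]
Multiply by $\epsilon/\|\dot x\|$ and let $\tau\downarrow0$. Since $\dot\epsilon/\epsilon$ and $\dot a/a$ are $O(1/\tau)$, we obtain $\sum_jb_j\partial_jP^\circ=0$ for the real unit vector $b:=\lim\dot x/\|\dot x\|$. Then $\widetilde{P^\circ}$ is constant in the direction $b$, contrary to \eqref{circ}.

So $x(\tau)/\epsilon(\tau)$ tends to some $b\in\R^d$, and \eqref{arc} shows that $P^\circ(s)$ is a multiple of $P_\zeta(s-\ii b)$. Therefore $\widetilde P_\zeta^{-2}$ is integrable. Finally, $P_\zeta$ has no zero in the open unit ball around $\one+\ii\xi$. Factoring it on complex lines through the centre shows that it is bounded on this ball by $2^m|P_\zeta(\one+\ii\xi)|$. Hence $\widetilde P_\zeta(\xi)\le C|P_\zeta(\one+\ii\xi)|$, and \eqref{vertex} follows.
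\end{proof}

\begin{proof}[Proof of Theorem \ref{moments}]
In each of the three cases $\Theta$ has been shown to be non-resonant, and this property does not depend on the innovations. By Lemma~\ref{doubling}, $\|M_{n,i}\|\to0$ for all $i$. So $\bar B_n\to I_r$ in $L^2$ by \eqref{var}.

For a unit vector $c\in\R^r$ put $M:=\sum_ic_iM_{n,i}$. In the lexicographic order, $c^\top\bar A_n=\sum_k\varepsilon_k(M\varepsilon)_k$ is a sum of martingale differences. Its conditional variance $c^\top\bar B_nc$ tends to $1$ in probability. If $w_k$ denotes the $k$th row of $M$, then
\[
\sum_k\E\,\varepsilon_k^4(M\varepsilon)_k^4\le C\sum_k\|w_k\|^4\le C\|M\|^2\to0 .
\]
The martingale central limit theorem \citep[Corollary 3.1]{hh} gives $\bar A_n\distr\mathcal N(0,I_r)$. The LSE is standard by the reduction at the start of this section. The last assertion follows from \eqref{lse} with $C_n=(\E B_n)^{-1/2}$.
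\end{proof}

\begin{proof}[Proof of Corollary \ref{tetra}]
The polynomial $1-\alpha z_1-\beta z_2-\gamma z_1z_2$ has a multiple zero at $\zeta\in\T^2$ only if it equals $(1-z_1/\zeta_1)(1-z_2/\zeta_2)$. As the coefficients are real, this means $(\alpha,\beta,\gamma)\in\mathcal V$. The positive assertions now follow from Theorems~\ref{general}(b) and \ref{moments}. At $(1,1,-1)$ the polynomial is $P_\star(\one-z)$, so Proposition~\ref{failure} applies. The transformations $X_{k,\ell}\mapsto(\pm1)^k(\pm1)^\ell X_{k,\ell}$ preserve $W_n$ and carry this vertex to the other three.
\end{proof}

\end{document}
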